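\documentclass[journal,romanappendices,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\VS}{\mathcal{VS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Robustness Limits of Vandermonde Trajectory Bounds\\ under Time-Varying Scalar Inertia Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Technical Report, January 2027}{}
\maketitle

\begin{abstract}
Simplicial trajectory bounds give fast safety tests for feedback-linearized robots, but they are derived for an exact model.
In this paper, we study how far the Vandermonde simplex bound of Arslan and \.{I}\c{s}leyen extends to an $n^{\text{th}}$-order companion system whose scalar inertia has an unknown time-varying relative error.
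The answer depends on the \emph{root spread} $\chi$, the ratio of the largest to the smallest magnitude of the nominal characteristic roots.
For all stabilizing constant gains, with real or complex roots, and all positive simplex weights, we prove that the tolerable error is at most $\min\{(\chi/2)^{n-1}, C(\chi/n)^{1/4}\}$, where $C$ is an absolute constant.
Conversely, for $\chi\geq 2+\gamma$ with fixed $\gamma>0$, we give real roots that tolerate errors of order $\min\{1,(\chi/n)^{1/4}\}$, provided that the simplex is computed for roots slowed down by a fixed factor.
A tolerance independent of $n$ therefore requires, and is achieved by, a spread proportional to $n$.
We also find the exact asymptotic constant for one slow root and $n-1$ identical fast roots at a fixed spread $\chi>2$, and show that identical roots tolerate no error.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} trajectory bound certifies safe motion only for the dynamics under which it holds.
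Arslan and \.{I}\c{s}leyen \cite{AI} showed that a linear companion system with real negative characteristic roots stays in its \emph{Vandermonde simplex}, a convex hull of positively weighted sums of the initial position and its derivatives.
In their simulations, this bound is much smaller than projected Lyapunov ellipsoids, and it has been used for safe navigation \cite{IWA}.
However, companion dynamics usually come from feedback linearization, where an uncertain payload or actuator efficiency changes the coefficient of the highest derivative.
In this paper, we ask how large such a change can be if both the control gains and the simplex weights may be redesigned to resist it.
We find a threshold at root spread two, with exponential fragility below it and a fourth-root law above it.

\subsection{Motivation and Related Literature}

\subsubsection{Nonovershooting Control}
A simplex with positive weights is a valid bound only if the system is nonovershooting in the sense of \cite[Def.~3]{AI}.
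Backstepping gives nonovershooting controllers, with overshoot estimates under additive disturbances \cite{KB}, and its linear version with identical roots underlies the finite-time designs of \cite{PK}.
Limitations of monotonic tracking for known linear plants are studied in \cite{Tag}.
For time-varying equations, the closest classical result is Levin's nonoscillation theorem, which requires the frozen roots to remain real and separated by constants \cite{Levin}.
Our sufficient condition allows the frozen roots to become complex.
We are not aware of earlier estimates of the best nonovershooting margin in terms of system order and root spread.

\subsubsection{Robustness Margins}
A monic polynomial $p$ of degree $n$ with real negative roots satisfies $|p(\ii\omega)|\geq|\omega|^n$, which is Kalman's return difference condition for an integrator chain \cite{Kalman}.
Hence, a suitable Lyapunov ellipsoid stays invariant under all relative inertia errors smaller than one, at every order \cite{SA}.
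The limits found below are thus specific to bounds that forbid overshoot.
Margins for preserving a dominant mode are considered in \cite{PFS}.
We additionally need the sign of that mode for prescribed initial states, which we control by an exponentially weighted small-gain argument \cite{DV}.

\subsubsection{Oscillatory Kernels}
Fourth-root growth is familiar from Fej\'er's formula for Laguerre polynomials \cite{Szego} and from the $L^1$ norms of the powers of $I-V$, where $V$ is the Volterra operator \cite{MSZ}.
Pairing van der Corput's lemma with the Carlson--Beurling inequality is standard in the stability theory of difference schemes \cite{BTW}.
We use these tools to construct an inertia error that forces overshoot, and to bound the responses to all initial derivatives at once.

\subsection{Contributions and Organization of the Paper}

The paper makes three contributions:
\begin{enumerate}[i)]
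\item explicit inertia errors that defeat every positively weighted simplex, for real or complex roots,
\item a robust Vandermonde simplex theorem that matches this limit in order when the allowed spread exceeds two by a fixed amount,
\item the margin, up to constants, of every real root set whose slowest root is separated by such a factor, and the exact asymptotic margin for one slow root and identical fast roots.
\end{enumerate}
Throughout, $n\geq2$, and $p(s)=s^n+\sum_{k<n}\kappa_ks^k$ is a real polynomial whose roots $\lam=(\lambda_1,\ldots,\lambda_n)$ have negative real parts.
Their \emph{spread} is $\max_i|\lambda_i|/\min_i|\lambda_i|$.
We consider
\begin{align}\label{eq.dyn}
(1+\delta(t))\,x^{(n)}=-\sum_{k=0}^{n-1}\kappa_kx^{(k)},\qquad x\in\R^d,
\end{align}
where the \emph{inertia error} $\delta$ is scalar and measurable with $\|\delta\|_\infty<1$.
Positive weights $c_0,\ldots,c_{n-1}$ define the simplicial bound
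\begin{align}\label{eq.simplex}
\mathrm{conv}\Big(\sum_{j=0}^{i-1}c_j\,x^{(j)}(0)\ \Big|\ i=0,\ldots,n\Big).
\end{align}
For real roots, let $q(s)=p(s)/(s-\max\lam)=\sum_jq_js^j$.
The Vandermonde simplex $\VS_{\lam}$ of \cite[Thm.~1]{AI} has $c_j=q_j/q_0$, and so $\VS_{\lam/\sigma}$ has $c_j=\sigma^jq_j/q_0$.
We say that a bound \emph{tolerates} $\eps\in[0,1)$ if it contains the solution $x(t)$ of \eqref{eq.dyn} for all $t\geq0$, all initial states, and all $\|\delta\|_\infty\leq\eps$.

\begin{theorem}\label{thm.main}
\emph{(Inertia Tolerance of Simplicial Bounds)}
\begin{enumerate}[i)]
\item If $\lam$, real or complex, has spread at most $\chi$, and some bound \eqref{eq.simplex} tolerates $\eps$, then
\begin{align}\label{eq.limit}
\eps\leq\min\big\{(\chi/2)^{n-1},\ C_0(\chi/n)^{1/4}\big\},
\end{align}
where $C_0$ is an absolute constant.
\item For every $\gamma>0$, there is $c_\gamma>0$ with the following property. For all $n\geq2$ and $\chi\geq2+\gamma$, there are real negative roots $\lam$ of spread at most $\chi$ such that, for every $\sigma\in(1,2]$, the simplex $\VS_{\lam/\sigma}$ tolerates
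\begin{align*}
\eps=c_\gamma(\sigma-1)\min\big\{1,(\chi/n)^{1/4}\big\}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app.main}.
\end{proof}

Our proof gives $C_0=13000$, so the second bound in \eqref{eq.limit} should be read as a scaling law.
For the design in Theorem \ref{thm.real}(iii), we determine the true constant.

Section \ref{sec.model} defines the nonovershooting margin.
Section \ref{sec.limits} constructs the errors that limit it.
Section \ref{sec.robust} develops robust Vandermonde simplexes.
Section \ref{sec.real} evaluates particular root choices, and Section \ref{sec.conclusion} lists the questions that remain.

\section{Companion Systems with Inertia Errors}\label{sec.model}

This section reduces the validity of simplicial bounds to a necessary sign condition on scalar solutions.

\subsection{Perturbed Companion Dynamics}

Write $a_i=-\lambda_i$ and $D=\mathrm{d}/\mathrm{d}t$.
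A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$.
The dynamics \eqref{eq.dyn} are equivalent to
\begin{align}\label{eq.loop}
p(D)x=w,\qquad w=-\delta u,\qquad u=x^{(n)}.
\end{align}
Let $\nu_k^\delta$ be the scalar solution with $x^{(k)}(0)=1$ and all other components of the initial state zero.
Every solution is then $x(t)=\sum_k\nu_k^\delta(t)x^{(k)}(0)$.
The functions $\nu_k:=\nu_k^0$ form the Vandermonde basis of \cite{AI}.

\subsection{Nonovershooting Margin}

\begin{definition}
(\emph{Nonovershooting Margin})
The margin $\M(\lam)$ is the supremum of all $\eps\in[0,1)$ such that $\nu_k^\delta(t)\geq0$ for all $k$, all $t\geq0$, and all $\|\delta\|_\infty\leq\eps$.
It is zero if there is no such $\eps$.
\end{definition}

The margin is unchanged by rescaling time.
If the only nonzero initial derivative is $x^{(k)}(0)=v$, then \eqref{eq.simplex} is the segment from $0$ to $c_kv$, while $x(t)=\nu_k^\delta(t)v$.
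Therefore, \emph{no bound \eqref{eq.simplex} tolerates any $\eps>\M(\lam)$}.
The same holds for any convex hull of nonnegative combinations of the initial derivatives, whatever its number of vertices.

\section{Limits on the Nonovershooting Margin}\label{sec.limits}

In this section, we give two ways to force overshoot, one for each term in \eqref{eq.limit}.

\subsection{Constant Inertia Errors}

When the roots are close together, a small constant error makes the dominant modes oscillate.

\begin{proposition}\label{prop.constant}
\emph{(Constant Error Bound)}
If $\M(\lam)>0$, then one root of largest real part is real. Denoting it by $-a_1$, one has
\begin{align}\label{eq.constant}
\M(\lam)\leq\prod_{i=2}^n\frac{|a_i|}{2a_1}.
\end{align}
If all roots are real and the largest is repeated, then $\M(\lam)=0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app.constant}.
\end{proof}

\subsection{Time-Varying Inertia Errors}

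Even when the position keeps its sign, the highest derivative $u$ can oscillate with a varying frequency.
An error $\delta$ that follows this chirp gives $w=-\delta u$ a nonzero mean, which can push the system across the origin.

\begin{proposition}\label{prop.chirp}
\emph{(Chirp Error Bound)}
Let $C_0=13000$ and
\begin{align*}
R=\max\Big\{\max_i|\lambda_i|,\ \Big(\sum_i(\mathrm{Re}\,\lambda_i)^2\Big)^{1/2}\Big\},\qquad \eps=C_0\sqrt{R/\kappa_{n-1}}.
\end{align*}
If $\eps<1$, there is a smooth error with $\|\delta\|_\infty\leq\eps$ and $\delta(t)\to0$ as $t\to\infty$ such that $\int_0^\infty\nu_{n-1}^\delta(t)\dd t<0$.
In particular, $\M(\lam)\leq\eps$ in all cases.
\end{proposition}
\begin{proof}
See Appendix \ref{app.chirp}.
\end{proof}

\section{Robust Vandermonde Simplexes via the Slow Mode}\label{sec.robust}

In this section, the roots are real, with $0<a_1<a_2\leq\cdots\leq a_n$.
We show that the sign of a single scalar variable is enough to guarantee containment, and then control that sign.

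\subsection{Slow Mode Decomposition}

Put $m=n-1$, and list $a_2,\ldots,a_n$ in decreasing order as $b_1\geq\cdots\geq b_m$.
Thus $q(s)=\prod_i(s+b_i)$ and $q_k=E_{m-k}(b_1,\ldots,b_m)$, where $E_l$ is the elementary symmetric polynomial of degree $l$.
Define kernels $g_1,\ldots,g_m$ by
\begin{align*}
S_j(s):=\prod_{i=1}^j\frac{s}{s+b_i}=1+\widehat g_j(s),
\end{align*}
and set
\begin{align}\label{eq.g}
\theta=-a_1S_m(-a_1),\qquad g(t)=g_m(t)+a_1\int_t^\infty e^{a_1(\tau-t)}g_m(\tau)\dd\tau.
\end{align}
Every initial derivative enters the feedback loop through a convex combination of the kernels $g_j$.
This is what makes our estimates uniform over the initial state.

\begin{lemma}\label{lem.decomp}
\emph{(Slow Mode Decomposition)}
Let $x$ be the scalar solution of \eqref{eq.loop} with $x^{(k)}(0)=\xi_k/q_k$ for $k=0,\ldots,m$. Its \emph{slow mode} $z=q(D)x$ satisfies
\begin{align}
\dot z&=-a_1z+w,\qquad z(0)=\textstyle\sum_k\xi_k,\label{eq.z}\\
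u&=\theta z+w+g*w+\textstyle\sum_k\xi_kf_k,\label{eq.u}
\end{align}
where $f_m=g$ and, for $k<m$,
\begin{align}\label{eq.mix}
f_k=g-\sum_{j=1}^m\rho_{k,j}g_j,\qquad
\rho_{k,j}=\frac{b_jE_{m-k-1}(b_1,\ldots,b_{j-1})}{q_k}\geq0,\qquad\sum_{j=1}^m\rho_{k,j}=1.
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app.decomp}.
\end{proof}

Let $\mathbf e_0,\ldots,\mathbf e_m$ be the coordinate vectors of $\R^n$.

\begin{lemma}\label{lem.criterion}
\emph{(Slow Mode Criterion)}
Let $\sigma\geq1$ and $\eps\in[0,1)$. Suppose that $z\geq0$ on $[0,\infty)$ whenever $\|\delta\|_\infty\leq\eps$ and $\xi$ is of the form $\mathbf e_k$ or $\sigma\mathbf e_j-\mathbf e_k$ with $j<k$. Then, for all these errors,
\begin{align}\label{eq.order}
\nu_0^\delta\leq1,\qquad 0\leq\nu_k^\delta/q_k\leq\sigma\,\nu_j^\delta/q_j\quad(j<k),
\end{align}
and $\VS_{\lam/\sigma}$ tolerates $\eps$.
\end{lemma}
\begin{proof}
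See Appendix \ref{app.criterion}.
\end{proof}

\subsection{Robust Simplicial Trajectory Bounds}

For $a_1<\mu<a_2$, define $\|f\|_\mu=\int_0^\infty e^{\mu t}|f(t)|\dd t$ and the finite number
\begin{align*}
G=\frac{\mu}{\mu-a_1}\Big(1+\max_j\|g_j\|_\mu\Big).
\end{align*}

\begin{proposition}\label{prop.robust}
\emph{(Robust Vandermonde Simplexes)}
If $\sigma>1$ and $4\eps G<\frac{\sigma-1}{\sigma+1}$, then $\VS_{\lam/\sigma}$ tolerates $\eps$. In particular, $\M(\lam)\geq1/(4G)$.
\end{proposition}
\begin{proof}
By \eqref{eq.g}, \eqref{eq.mix}, and Fubini's theorem,
\begin{align*}
1+\|g\|_\mu\leq G,\qquad\|f_k\|_\mu\leq2G,\qquad|\theta|\leq a_1(1+\|g_m\|_\mu)\leq(\mu-a_1)G.
\end{align*}
Let $Y(T)=\int_0^Te^{\mu t}|z|\dd t$, $W(T)=\int_0^Te^{\mu t}|w|\dd t$, and $|\xi|=\sum_k|\xi_k|$.
From \eqref{eq.u} and $|w|\leq\eps|u|$,
\begin{align*}
W\leq\eps G\big((\mu-a_1)Y+W+2|\xi|\big).
\end{align*}
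Since $\eps G\leq1/2$, this gives $W\leq(\mu-a_1)Y+4\eps G|\xi|$.
Integrating \eqref{eq.z} yields
\begin{align}\label{eq.balance}
e^{\mu T}z(T)=z(0)+(\mu-a_1)\int_0^Te^{\mu t}z\dd t+\int_0^Te^{\mu t}w\dd t.
\end{align}
As long as $z\geq0$ on $[0,T]$, the right side is at least $z(0)-4\eps G|\xi|$.
For the vectors in Lemma \ref{lem.criterion}, the pair $(z(0),|\xi|)$ is $(1,1)$ or $(\sigma-1,\sigma+1)$, so this quantity is positive.
Hence, $z$ has no first zero, and the lemma applies.
Letting $\sigma\to\infty$ gives the margin bound.
\end{proof}

The enlargement $\sigma>1$ is necessary.
An arbitrarily small constant error of sign $(-1)^n$ moves the slowest root to some $-a_1'<-a_1$.
Applying \eqref{eq.split} to the perturbed polynomial shows that $\nu_1^\delta/\nu_0^\delta$ tends to $\kappa_1/\kappa_0-1/a_1'$, which exceeds $q_1/q_0=\kappa_1/\kappa_0-1/a_1$.
So the trajectory from $(v,-q_0v/q_1,0,\ldots,0)$, $v\neq0$, leaves $\VS_{\lam}=[0,v]$.

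It remains to estimate $G$.
The threshold two arises because $|s|\leq|s+b|$ exactly when $\mathrm{Re}\,s\geq-b/2$.

\begin{proposition}\label{prop.kernel}
\emph{(Kernel Bound)}
If $\gamma>0$, $a_2\geq(2+\gamma)a_1$, and $\mu=(1+\gamma/4)a_1$, then $G\leq C_\gamma\sqrt{\|\lam\|_1/\|\lam\|_2}$, where $C_\gamma$ depends only on $\gamma$.
\end{proposition}
\begin{proof}
See Appendix \ref{app.kernel}.
\end{proof}

\section{Margins of Real Root Designs}\label{sec.real}

In this section, we apply the two sides of the analysis to prescribed roots.

\begin{theorem}\label{thm.real}
\emph{(Margins for Real Roots)}
Let the roots be real, with $0<a_1\leq\cdots\leq a_n$.
\begin{enumerate}[i)]
\item $\M(\lam)>0$ if and only if $a_1<a_2$.
\item If $a_2\geq(2+\gamma)a_1$ with $\gamma>0$, then
\begin{align*}
\frac1{4C_\gamma}\sqrt{\frac{\|\lam\|_2}{\|\lam\|_1}}\leq\M(\lam)\leq C_0\sqrt{\frac{\|\lam\|_2}{\|\lam\|_1}}.
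\end{align*}
\item For fixed $\chi>2$ and $\lam=(-1,-\chi,\ldots,-\chi)$,
\begin{align}\label{eq.sharp}
\lim_{n\to\infty}n^{1/4}\M(\lam)=\frac{\pi^{3/2}}{2^{5/4}\,\Gamma(1/4)}\Big(1-\frac2\chi\Big)^{1/4}\approx0.646\Big(1-\frac2\chi\Big)^{1/4}.
\end{align}
For every $c>0$ below this limit, there is $\sigma$, independent of $n$, such that $\VS_{\lam/\sigma}$ tolerates $cn^{-1/4}$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Propositions \ref{prop.constant} and \ref{prop.robust}.
For real roots, $R=\|\lam\|_2$ and $\kappa_{n-1}=\|\lam\|_1$, so part ii) follows from Propositions \ref{prop.chirp}--\ref{prop.kernel}.
For part iii), see Appendix \ref{app.sharp}.
\end{proof}

The identical roots used in the first comparison of \cite[Sec.~V]{AI} thus have zero margin at every order $n\geq2$.
For roots equally spaced over $[-2,-1]$, as in \cite[Fig.~2]{IWA}, the bound \eqref{eq.constant} equals $(2m)!/(m!\,(2m)^m)\sim\sqrt2\,(2/e)^m$.

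For fixed $1<\chi<2$, the best margin at spread at most $\chi$ is $e^{-\Theta(n)}$.
The upper bound is \eqref{eq.constant}.
For the lower bound, take $\lam=(-1,-\chi,\ldots,-\chi)$ and $\mu=(1+\chi)/2$ in Proposition \ref{prop.robust}.
Since $\|\cdot\|_\mu$ is submultiplicative under convolution, $1+\|g_j\|_\mu\leq(1+\chi/(\chi-\mu))^j$.

\section{Conclusion}\label{sec.conclusion}

We have measured how far Vandermonde simplexes extend to time-varying scalar inertia errors.
The best tolerance is exponentially small for a fixed spread below two, and it has order $\min\{1,(\chi/n)^{1/4}\}$ for $\chi\geq2+\gamma$ with fixed $\gamma>0$.
In the latter regime, real roots and a rescaled Vandermonde simplex are optimal up to a constant among all constant gains and positive weights.
Suitable Lyapunov ellipsoids have no such loss with the system order, so the accuracy of simplexes reported in \cite{AI} has a cost in robustness.

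We have not determined the exact exponential rate below spread two or the behavior at spread exactly two.
Matrix-valued inertia errors, which can move the trajectory out of the span of its initial derivatives, call for a different kind of bound.

\appendices
\section{Proofs}

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}

\begin{proof}
For part i), it suffices to bound $\M(\lam)$, and we may assume that it is positive.
By Proposition \ref{prop.constant} and a rescaling of time, $a_1=1$ and $1\leq\mathrm{Re}\,a_i\leq|a_i|\leq\chi$.
The first bound follows from \eqref{eq.constant}.
The second is trivial for $\chi>n$.
For $\chi\leq n$, put $A=\kappa_{n-1}=\sum_i\mathrm{Re}\,a_i\geq n$.
Both $\max_i|a_i|^2$ and $\sum_i(\mathrm{Re}\,a_i)^2$ are at most $\chi A$.
Hence, $R/A\leq\sqrt{\chi/n}$, and Proposition \ref{prop.chirp} applies.

For part ii), we may assume $\gamma\leq1$. Let $r=\lceil(n-1)/\chi\rceil$.
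Place one root at $-1$, $r$ roots at $-\chi$, and the remaining $n-1-r$ roots at $-(2+\gamma)$.
Then $\|\lam\|_2\geq\chi\sqrt r$ and $\|\lam\|_1\leq r\chi+3(n-1)\leq4r\chi$.
Proposition \ref{prop.kernel} gives $G\leq2C_\gamma r^{1/4}$.
Since $r\leq2\max\{1,n/\chi\}$ and $\sigma+1\leq3$, Proposition \ref{prop.robust} gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop.constant}}\label{app.constant}

\begin{proof}
For constant $\delta$, the transform of $\nu_{n-1}^\delta$ is $(1+\delta)/p_\delta$, where $p_\delta(s)=p(s)+\delta s^n$.
By Landau's theorem, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that is finite \cite[Ch.~II, Thm.~5b]{Widder}.
Hence, if $\nu_{n-1}^\delta\geq0$, one of the rightmost roots of $p_\delta$ is real.
The case $\delta=0$ is the first claim.

Let $0<\eps<\M(\lam)$ and $\delta=(-1)^n\eps$.
On $(-a_1,0]$, we have $p_\delta(s)=p(s)+\eps|s|^n>0$.
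On $(0,\infty)$, it is positive because its coefficients are.
So all roots $\zeta$ of $p_\delta$ have $\mathrm{Re}\,\zeta\leq-a_1$, that is, $|\zeta+2a_1|\leq|\zeta|$.
Multiplying over the roots gives $|p_\delta(-2a_1)|\leq p_\delta(0)=\kappa_0$, and likewise $|p(-2a_1)|\leq\kappa_0$.
Subtraction yields $\eps(2a_1)^n\leq2\kappa_0=2\prod_i|a_i|$, which proves \eqref{eq.constant}.

Finally, suppose that all roots are real and $-a_1$ has multiplicity $r\geq2$.
Then $p_\delta(s)=(s+a_1)^r\tilde p(s)+\eps(-s)^n$ with $\tilde p(-a_1)>0$.
As $\eps\to0$, Rouch\'e's theorem places its $r$ roots near $-a_1$ at
\begin{align*}
-a_1+\big(\eps a_1^n/\tilde p(-a_1)\big)^{1/r}(\zeta+o(1)),\qquad\zeta^r=-1.
\end{align*}
The other roots stay a fixed distance to the left.
The rightmost roots correspond to $\zeta=e^{\pm\ii\pi/r}$ and are not real, so $\M(\lam)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.chirp}}\label{app.chirp}

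\begin{proof}
We use two classical facts.
By van der Corput's lemma, $|\int_Ie^{\ii\Psi}|\leq8\Lambda^{-1/2}$ if $\Psi$ is smooth and $\Psi''\geq\Lambda>0$ on the interval $I$ \cite[Ch.~VIII, \S1]{Stein}.
By Bonnet's mean value theorem, if $F\geq0$ is nondecreasing and $f$ is real and continuous, then $\int_1^bFf=F(b)\int_{b'}^bf$ for some $b'\in[1,b]$.

Rescale time so that $R=1/4$. Write $a_j=\alpha_j+\ii\beta_j$ and $A=\kappa_{n-1}=\sum_j\alpha_j$, so that $\eps=6500/\sqrt A<1$.

$\bullet$ (Amplitude and Phase) For $1\leq\omega\leq3$, define
\begin{align*}
B(\omega)=\prod_j\Big(1+\frac{\beta_j}\omega\Big),\qquad
\phi(\omega)=\prod_j\Big(1+\frac{\alpha_j^2}{(\omega+\beta_j)^2}\Big)^{-1/2},\qquad
\Phi(\omega)=\sum_j\arctan\frac{\alpha_j}{\omega+\beta_j}.
\end{align*}
Since $1+a_j/(\ii\omega)=(\omega+\beta_j-\ii\alpha_j)/\omega$,
\begin{align}\label{eq.polar}
\phi(\omega)\,\frac{p(\ii\omega)}{(\ii\omega)^n}=B(\omega)e^{-\ii\Phi(\omega)}.
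\end{align}
Pairing conjugate roots gives $B=\prod_{\beta_j>0}(1-\beta_j^2/\omega^2)$, which is nondecreasing with values in $(0,1]$.
The function $\phi$ is increasing, and $1\geq\phi\geq e^{-1/18}>0.945$ because $\sum_j\alpha_j^2\leq1/16$ and $\omega+\beta_j\geq3/4$.
Using $\omega+\beta_j\geq\omega-1/4$ and $|\ii\omega+a_j|\leq\omega+1/4$, we also get
\begin{align}\label{eq.phase}
-\Phi'=\sum_j\frac{\alpha_j}{|\ii\omega+a_j|^2}\geq\frac A{11},\qquad
\Phi''=\sum_j\frac{2\alpha_j(\omega+\beta_j)}{|\ii\omega+a_j|^4}\geq\frac A{21}.
\end{align}

$\bullet$ (Two Test Functions) Put $t_*=1/6$. For $b\in[2,3]$ and $Z=\int_1^b\phi\geq0.945(b-1)$, define
\begin{align*}
P(t)=\frac1Z\int_1^b\phi(\omega)\cos(\omega t)\dd\omega,\qquad
Q(t)=\frac1Z\int_1^bB(\omega)\cos(\omega t+\Phi(\omega))\dd\omega.
\end{align*}
We can choose $b$ so that $Q(t_*)=0$.
Indeed, by \eqref{eq.phase}, $y(\omega)=-\omega t_*-\Phi(\omega)$ has a decreasing derivative $y'>2\pi$.
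Bonnet's theorem with $F=B/y'$ gives $ZQ(t_*)=F(b)(\sin y(b)-\sin y(b'))$.
This is nonnegative when $\sin y(b)=1$ and nonpositive when $\sin y(b)=-1$.
Both cases occur in $[2,3]$, so continuity in $b$ gives a zero. Fix this $b$.

Since $B\leq1$ and $\omega B\leq3$ are nondecreasing, the two classical facts and \eqref{eq.phase} give $|Q|\leq40/\sqrt A$ and $|Q'|\leq120/\sqrt A$. Hence,
\begin{align}\label{eq.Q}
|Q(t)|\leq120A^{-1/2}\min\{|t-t_*|,1/3\}.
\end{align}
Let $c=P(t_*)$, so that $0.877<\cos(1/2)\leq c<1$. We claim that
\begin{align}\label{eq.P}
|P(t)-c|\geq\tfrac1{51}\min\{|t-t_*|,1/3\}\qquad(t\geq0).
\end{align}
For $t\leq5/b$ and $1\leq\omega\leq b$, write
\begin{align*}
\cos\omega t_*-\cos\omega t=2\sin\frac{\omega(t+t_*)}2\,\sin\frac{\omega(t-t_*)}2.
\end{align*}
The first argument lies in $[1/12,11/4]$, where the sine exceeds $0.083$.
The second lies in $[-5/2,5/2]$, where $\sin v/v>0.239$.
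The difference therefore has the sign of $t-t_*$ and magnitude at least $|t-t_*|/51$.
Averaging in $\omega$ gives \eqref{eq.P}.
For $t\geq5/b$, we have $(b-1)t\geq5/2$, and Bonnet's theorem gives $|P(t)|\leq2/(tZ)<0.847$. This again implies \eqref{eq.P}.

$\bullet$ (The Inertia Error) Define
\begin{align*}
\delta(t)=-\frac{Q(t)}{P(t)-c}.
\end{align*}
The functions $P$ and $Q$ are analytic and tend to zero as $t\to\infty$.
By \eqref{eq.Q} and \eqref{eq.P}, $\delta$ extends smoothly across $t_*$, and $|\delta|\leq6120/\sqrt A<\eps$.
Moreover, $\delta(t)\to0$, so the state matrix of \eqref{eq.dyn} converges to a Hurwitz matrix.
Thus $x=\nu_{n-1}^\delta$ and the associated $u$ and $w$ decay exponentially.

Their transforms satisfy $p\widehat x=1+\widehat w$ and $s^n\widehat x=1+\widehat u$.
By \eqref{eq.polar}, $\phi(1+\widehat w)=Be^{-\ii\Phi}(1+\widehat u)$ at $s=\ii\omega$.
Integrating over $[1,b]$ and taking real parts gives
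\begin{align*}
1+\int_0^\infty wP\dd t=Q(0)+\int_0^\infty uQ\dd t.
\end{align*}
By construction, $uQ=w(P-c)$ and $Q(0)=-\delta(0)(1-c)$.
Hence, $1+c\,\widehat w(0)=-\delta(0)(1-c)$, and
\begin{equation*}
\kappa_0\int_0^\infty x\dd t=1+\widehat w(0)=-\frac{(1-c)(1+\delta(0))}{c}<0.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem.decomp}}\label{app.decomp}

\begin{proof}
Equation \eqref{eq.z} follows from $p=(s+a_1)q$.
Let $\bar\nu_0,\ldots,\bar\nu_{m-1}$ be the Vandermonde basis of $q(D)x=0$, and put $\bar\nu_m=0$ and $h=\nu_m$.
Since $\bar\nu_k^{(m)}(0)=-q_k$ for $k<m$, comparing initial values gives
\begin{align}\label{eq.split}
\nu_k=\bar\nu_k+q_kh.
\end{align}
By variation of constants, $x=\sum_k\xi_k\bar\nu_k/q_k+z(0)h+h*w$. Differentiating $n$ times yields
\begin{align}\label{eq.u0}
u=\sum_k\xi_k\bar\nu_k^{(n)}/q_k+z(0)h^{(n)}+w+h^{(n)}*w.
\end{align}
The transform of $h^{(n)}$ is $S_m(s)\,s/(s+a_1)-1$, and so
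\begin{align*}
h^{(n)}(t)=g_m(t)-a_1e^{-a_1t}\Big(1+\int_0^te^{a_1\tau}g_m(\tau)\dd\tau\Big)=\theta e^{-a_1t}+g(t).
\end{align*}
By \eqref{eq.z}, the terms containing $\theta$ in \eqref{eq.u0} add up to $\theta z$.

It remains to compute $\bar\nu_k^{(n)}$ for $l=m-k\geq1$.
With $q_{\leq k}(s)=\sum_{i\leq k}q_is^i$, the transform of $\bar\nu_k$ is $s^{-k-1}(1-q_{\leq k}/q)$.
Hence, the transform of $\bar\nu_k^{(n)}$ is $q_k-s^lq_{\leq k}/q$.
Expand over subsets $I\subseteq\{1,\ldots,m\}$ and group them by their $l^{\text{th}}$ smallest element $j$:
\begin{align*}
s^{-m}q_{\leq k}(s)=\sum_{|I|\geq l}\prod_{i\in I}\frac{b_i}s
=s^{-l}\sum_jb_jE_{l-1}(b_1,\ldots,b_{j-1})\prod_{i>j}\Big(1+\frac{b_i}s\Big).
\end{align*}
Dividing by $s^{-m}q=\prod_i(1+b_i/s)$ gives $s^lq_{\leq k}/q=q_k\sum_j\rho_{k,j}S_j$.
Letting $s\to\infty$ shows that $\sum_j\rho_{k,j}=1$.
Therefore, $\bar\nu_k^{(n)}/q_k=-\sum_j\rho_{k,j}g_j$, which turns \eqref{eq.u0} into \eqref{eq.u}.
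\end{proof}

\subsection{Proof of Lemma \ref{lem.criterion}}\label{app.criterion}

\begin{proof}
For distinct real negative roots, \cite[Prop.~7]{AI} states that $\nu_{k-1}/q_{k-1}\geq\nu_k/q_k$ on $[0,\infty)$. This extends to repeated roots by continuity.
By \eqref{eq.split},
\begin{align*}
\bar\nu_0/q_0\geq\cdots\geq\bar\nu_{m-1}/q_{m-1}\geq\bar\nu_m=0.
\end{align*}
Solving $q(D)x=z$ gives $x=\sum_k\xi_k\bar\nu_k/q_k+\bar\nu_{m-1}*z$.
Both terms are nonnegative for the stated $\xi$, which proves the second part of \eqref{eq.order}.

Next, $y=1-\nu_0^\delta$ has zero initial state and solves $(1+\delta)y^{(n)}+\sum_k\kappa_ky^{(k)}=\kappa_0$.
Time shifts of $\delta$ obey the same bound $\eps$, so
\begin{align*}
y(t)=\int_0^t\nu_{n-1}^{\delta(\tau+\cdot)}(t-\tau)\,\frac{\kappa_0}{1+\delta(\tau)}\dd\tau\geq0.
\end{align*}
Finally, by \eqref{eq.order}, the numbers $\eta_k=q_0\nu_k^\delta(t)/(\sigma^kq_k)$ satisfy $1\geq\eta_0\geq\cdots\geq\eta_m\geq0$.
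As in \cite[Prop.~10]{AI}, summation by parts writes $x(t)$ as the convex combination of the vertices of $\VS_{\lam/\sigma}$ with coefficients $1-\eta_0,\eta_0-\eta_1,\ldots,\eta_m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.kernel}}\label{app.kernel}

\begin{proof}
Constants $C$ here depend only on $\gamma$.
Fix $j$, and rescale time, together with $\mu$, so that $\sum_{i\leq j}b_i^2=1$. This leaves $\|g_j\|_\mu$ unchanged.
Put $N=\sum_{i\leq j}b_i\geq1$ and $\vartheta=1-(2+\gamma/2)/(2+\gamma)>0$.
For $s=-\mu+\ii\omega$, $r=|s|$, and any $b\geq a_2$,
\begin{align*}
|s+b|^2=r^2+b(b-2\mu)\geq r^2+\vartheta b^2.
\end{align*}
Together with $S_j'/S_j=\sum_{i\leq j}b_i/(s(s+b_i))$, this gives
\begin{align*}
|S_j|\leq(1+\vartheta/r^2)^{-1/2},\qquad|S_j-1|\leq N/r,\qquad|S_j'|\leq N|S_j|/r^2.
\end{align*}
Since $a_2\leq1$, the same bounds hold for $s/(s+1)$.
Let $F(\omega)=S_j(s)-s/(s+1)$, which is the Fourier transform of $e^{\mu t}(g_j(t)+e^{-t})\mathbf 1_{t\geq0}$. Then
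\begin{align}\label{eq.F}
|F|\leq C\min\{r,1\},\qquad|F|+r|F'|\leq CN\min\{1,1/r\}.
\end{align}

Put $r_l=2^l\mu$. Take a smooth partition of unity $(\phi_l)_{l\geq0}$ with $|\phi_l'|\leq C/r_l$, where $\phi_0$ is supported in $|\omega|\leq2\mu$ and $\phi_l$ in $r_l/2\leq|\omega|\leq2r_l$ for $l\geq1$.
On the support of $\phi_l$, the quantities $r$ and $r_l$ are comparable.
The Carlson--Beurling inequality \cite{BTW} bounds the $L^1$ norm of the inverse Fourier transform of $H$ by an absolute constant times $(\|H\|_{L^2}\|H'\|_{L^2})^{1/2}$.
For $H=\phi_lF$, \eqref{eq.F} bounds this by $C(N\min\{r_l,1/r_l\})^{1/2}$.
Summing two geometric series gives $\|g_j+e^{-t}\|_\mu\leq C\sqrt N$.
As $\mu<1/2$, we have $\|e^{-t}\|_\mu\leq2$, and so $1+\|g_j\|_\mu\leq C\sqrt N$.

It remains to see that $N\leq\|\lam\|_1/\|\lam\|_2$.
If a list of positive numbers has sum $A_1$ and sum of squares $A_2$, the derivative of $(A_1+y)^2/(A_2+y^2)$ has the sign of $A_2-A_1y$.
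This is nonnegative for $y$ between zero and the smallest entry.
Appending $b_{j+1},\ldots,b_m,a_1$ in turn therefore cannot decrease the ratio of the two norms.
Since $\mu/(\mu-a_1)=1+4/\gamma$, the bound on $G$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm.real}(iii)}\label{app.sharp}

\begin{proof}
Rescale time so that $b_i=1$ and $a_1=a=1/\chi<1/2$.
Then $|\theta|=a(a/(1-a))^m\to0$, and $g_j(t)=-e^{-t}L_{j-1}^{(1)}(t)$, where $L^{(1)}_{j-1}$ is a Laguerre polynomial. Put
\begin{align*}
H(t)=(1+t^{-3/4})e^{-t/2},\qquad A(t)=\pi^{-1/2}t^{-3/4}e^{-t/2}.
\end{align*}
The classical Laguerre bounds and Fej\'er's formula \cite[Thms.~7.6.4, 8.91.2, and 8.22.1]{Szego} give
\begin{align}\label{eq.fejer}
|g_j(t)|\leq Cj^{1/4}H(t),\qquad g_j(t)=-j^{1/4}A(t)\cos\big(2\sqrt{jt}-3\pi/4\big)+O(1).
\end{align}
Both hold uniformly in $j\geq1$, the first for all $t>0$ and the second on compact subsets of $(0,\infty)$.

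Fix $\mu\in(a,1/2)$. Constants below do not depend on $m$.
By \eqref{eq.g} and \eqref{eq.mix}, $|g|$ and all $|f_k|$ are at most $Cm^{1/4}H$.
The Riemann--Lebesgue lemma, applied in \eqref{eq.g}, and dominated convergence give $\|g-g_m\|_\mu=o(m^{1/4})$. Define
\begin{align*}
I(\mu)=\frac2\pi\int_0^\infty e^{\mu t}A(t)\dd t=2\pi^{-3/2}\,\Gamma(1/4)\,(1/2-\mu)^{-1/4}.
\end{align*}
The limit claimed in \eqref{eq.sharp} is $1/I(a)$.

$\bullet$ (Free Responses) We first show that
\begin{align}\label{eq.free}
\limsup_{m\to\infty}\ m^{-1/4}\max_k\|f_k\|_\mu\leq I(\mu).
\end{align}
Take any sequence $k=k(m)$, put $l=m-k$, and pass to a subsequence with $l/\sqrt m\to L\in[0,\infty]$.
By the envelope $H$, it suffices to integrate over a compact subinterval of $(0,\infty)$.
There, up to an $L^1$ error $o(1)$,
\begin{align*}
m^{-1/4}f_k(t)=-A(t)\,\mathrm{Re}\Big[e^{\ii(2\sqrt{mt}-3\pi/4)}(1-\zeta_m(t))\Big],\qquad
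\zeta_m(t)=\sum_j\rho_{k,j}\Big(\frac jm\Big)^{1/4}e^{-2\ii\sqrt t(\sqrt m-\sqrt j)},
\end{align*}
with $\zeta_m=0$ if $l=0$.
For $l\geq1$, the weights $\rho_{k,j}=\binom{j-1}{l-1}/\binom ml$ are nondecreasing in $j$, with maximum $l/m$.

Suppose $L=0$. Comparison with an integral shows that $\sum_{j\leq r}e^{2\ii\sqrt{jt}}=O(\sqrt m)$ for $r\leq m$.
Summation by parts then gives $\zeta_m=O(l/\sqrt m)\to0$.
Suppose $L>0$, and let $J$ have distribution $(\rho_{k,j})_j$.
For $0\leq r\leq m-l+1$, one has $\Pr(m-J\geq r)=\prod_{i=0}^{r-1}(1-l/(m-i))$.
So $(m-J)/\sqrt m$ converges in law to an exponential variable of rate $L$, or to zero if $L=\infty$.
Hence, $\zeta_m(t)\to L/(L+\ii\sqrt t)$, read as $1$ if $L=\infty$.

In every case, $\zeta_m$ converges boundedly to a continuous $\zeta$ with $|1-\zeta|\leq1$.
The remaining phase oscillates rapidly and the mean of $|\cos|$ is $2/\pi$, so the weighted integral tends to $\frac2\pi\int e^{\mu t}A|1-\zeta|\dd t$.
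This proves \eqref{eq.free}.

$\bullet$ (Feedback Terms) Fix $c>0$, and let $\|\delta\|_\infty\leq\eps=cm^{-1/4}$.
With $f=\sum_k\xi_kf_k$, and $Y$, $W$, $|\xi|$ as in the proof of Proposition \ref{prop.robust}, we show that
\begin{align}\label{eq.firstorder}
\int_0^Te^{\mu t}|w+\delta f|\dd t\leq o(1)\big(|\xi|+Y(T)\big),
\end{align}
uniformly in $\delta$, $\xi$, and $T$.

The causal operator $Kv=\delta\,(v+g*v)$ has norm $O(1)$ with respect to $\|\cdot\|_\mu$.
Fix $\mu'\in(\mu,1/2)$.
On $\mathrm{Re}\,s=-\mu'$, we have $|S_m|\leq1$, so $1+\widehat g=(sS_m-\theta)/(s+a)$ is bounded uniformly in $m$.
Plancherel's theorem and the Cauchy--Schwarz inequality give $\|Kv\|_\mu\leq C\eps\|e^{\mu't}v\|_{L^2}$.
If $|v|\leq H$, split $v$ at a time $\eta\in(0,1)$. Use the first bound on $K$ before $\eta$ and the second after $\eta$ to get
\begin{align*}
\|Kv\|_\mu\leq C\eta^{1/4}+C_\eta\eps.
\end{align*}
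Hence, $\|Kv\|_\mu=o(1)$, uniformly over $\delta$ and $|v|\leq H$.

For general $v$, write $Kv=\delta v+\int_0^\infty v(\tau)v_\tau\dd\tau$, where $v_\tau(t)=\delta(t)g(t-\tau)\mathbf 1_{t>\tau}$.
Since $|v_\tau(t)|\leq CH(t-\tau)$ for $t>\tau$, the last estimate for the shifted error gives $\|Kv_\tau\|_\mu\leq o(1)e^{\mu\tau}$.
Also, $\|K(\delta v)\|_\mu\leq C\eps\|v\|_\mu$.
Thus $\|K^2\|=o(1)$, and for large $m$ the operator $(\mathrm{Id}+K)^{-1}=(\mathrm{Id}-K)\sum_{i\geq0}K^{2i}$ is causal with norm $O(1)$.
Now \eqref{eq.u} implies
\begin{align*}
(\mathrm{Id}+K)(w+\delta f)=K(\delta f)-\theta\delta z,
\end{align*}
where $|\delta f|\leq C|\xi|H$. Restricting to $[0,T]$ proves \eqref{eq.firstorder}.

$\bullet$ (Below the Threshold) Let $cI(a)<1$.
Choose $\mu$ close to $a$ and $\sigma>1$ so that $cI(\mu)<\frac{\sigma-1}{\sigma+1}$.
As long as $z\geq0$ on $[0,T]$, equations \eqref{eq.balance}, \eqref{eq.free}, and \eqref{eq.firstorder} give
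\begin{align*}
e^{\mu T}z(T)\geq z(0)-\big(cI(\mu)+o(1)\big)|\xi|+\big(\mu-a-o(1)\big)Y(T).
\end{align*}
For large $m$, this is positive for all the vectors $\xi$ of Lemma \ref{lem.criterion}.
So $z$ never vanishes, and $\VS_{\lam/\sigma}$ tolerates $\eps$.

$\bullet$ (Above the Threshold) Let $cI(a)>1$, and fix $T$ with $\frac{2c}\pi\int_0^Te^{at}A\dd t>1$.
Take $\xi=\mathbf e_m$, so that $x=\nu_{n-1}^\delta$ and $f=g$, and let $\delta=\eps\,\mathrm{sgn}(g)\mathbf 1_{[0,T]}$.
By \eqref{eq.free} and \eqref{eq.firstorder}, $W\leq C(1+Y)$.
Hence, \eqref{eq.balance} and Gronwall's inequality give $Y(T)=O(1)$.
Then \eqref{eq.z}, \eqref{eq.firstorder}, and \eqref{eq.fejer} yield
\begin{align*}
e^{aT}z(T)=1-\eps\int_0^Te^{at}|g|\dd t+o(1)\ \longrightarrow\ 1-\frac{2c}\pi\int_0^Te^{at}A\dd t<0.
\end{align*}
After time $T$, one has $q(D)x=z(T)e^{-a(t-T)}$, so $x(t)/z(t)\to1/q(-a)>0$.
For large $m$, the function $\nu_{n-1}^\delta$ is therefore eventually negative, and $\M(\lam)\leq\eps$.
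Since $m/n\to1$, the last two steps prove the claim.
\end{proof}

\end{document}
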